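\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Max}{\textnormal{\textsc{Max}}}
\newcommand{\Sum}{\textnormal{\textsc{Sum}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\trunc}{\operatorname{trunc}}
\newcommand{\ii}{\mathrm{i}}

\title{Shared-Tournament Heaps:\\ Optimal Evidence Revision Across Many Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SoftREU, due to Zou and Donz, maintains a sum over $H$ revisable evidence slots in each of $N$ worlds. It avoids floating-point cancellation with a segment tree that spends $N\lceil\log_2H\rceil$ additions per update. We determine how far this count can be reduced, in a model with unbounded exponents that charges for operations on the stored numbers. First, $N\log_2H$ operations are necessary, with leading constant one, for every program that is subtraction-free or whose data flow does not depend on the values. Second, without these restrictions the product becomes a sum. We give a deterministic structure that maintains the maxima of $N$ priority queues, with unrelated keys but shared insertions and deletions, using $10(N+\log_2H)$ amortized comparisons per update in total. This is optimal up to a constant factor: $\log H$ such queues cost asymptotically as many comparisons as one. The optimal structure has exponential bookkeeping. A polynomial-time version uses $O(N+\log^2H)$ comparisons, and a word-RAM version takes $O(N\log H/\log\log H)$ amortized time, bookkeeping included, when $N\ge\log H$. Third, the construction extends to floating-point sums. It gives the optimal $\Theta(N+\log H)$ operation count, bitwise history-independent outputs, and a rounding constant that does not grow with $H$.
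\end{abstract}

\section{Introduction}\label{sec:intro}

A revisable evidence ledger has $H$ slots, each holding a vector of log factors indexed by $N$ worlds. Its posterior is read from the $N$ coordinate sums. Running totals are unsafe in floating point, because a large entry erases smaller ones and withdrawing it does not bring them back. SoftREU~\cite[Theorem~4.2]{softreu} therefore recomputes one path of a segment tree in every world, at a cost of $N\lceil\log_2H\rceil$ additions. (We count its base slot among the $H$ slots.) Two questions follow.
\begin{enumerate}
\item \textbf{Is the tree optimal among programs of its kind?} It never subtracts, and its data flow never depends on the values. Compensated arithmetic or a self-adjusting tree might be cheaper.
\item \textbf{Must every world pay for its own logarithm?} On widely separated entries an accurate sum reveals the maximum, so a single world can sort and needs $\Omega(\log H)$ operations. Different worlds hold unrelated numbers. They share only the times at which records arrive and leave, and these are not known in advance.
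\end{enumerate}

The answers are yes and no, respectively (Table~\ref{tab:summary}).
\begin{itemize}
\item \textbf{Sharp lower bounds (Section~\ref{sec:lower}).} Either of the tree's two properties forces $N\log_2H$ operations per update. Every program needs $\Omega(N+\log H)$ (Theorem~\ref{thm:lower}).
\item \textbf{Additive cost for maxima (Section~\ref{sec:heaps}).} The coordinatewise maximum of at most $H$ vectors in dimension $N$ can be maintained with $10(N+\log_2H)$ amortized comparisons per update (Theorem~\ref{thm:main}). The best earlier bound known to us is $O(N\log H)$. The worlds share a tournament on the records that says which record may be linked below which. Cheaper ways to maintain the tournament give polynomial bookkeeping and an improvement in total running time (Propositions~\ref{prop:det} and~\ref{prop:fanout}).
\item \textbf{Additive cost for drift-free sums (Section~\ref{sec:sums}).} The SoftREU aggregate can be maintained with $O(N+\log H)$ amortized operations, with outputs that depend only on the live entries (Theorem~\ref{thm:sum}).
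\end{itemize}
Section~\ref{sec:examples} traces two small examples. Section~\ref{sec:discussion} discusses earlier work and the limits of the model.

\begin{table}[ht]
\centering\small
\caption{Amortized operations per update for maxima. For sums, the first three rows hold as stated and the last three up to a constant factor.}\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Program & Operations & Bookkeeping\\
\midrule
Segment tree~\cite{softreu} & $N\lceil\log_2H\rceil$ & constant per operation\\
Any oblivious program & $\ge N\log_2H$ & unrestricted\\
Any program & $\ge\max\{N/2,\log_3H\}$ & unrestricted\\
Alternating rule & $\le 8N+4H$ & one shared bit per pair of records\\
Determinant rule & $\le 16N+120\lceil\log_2(2H)\rceil^2$ & polynomial in $N$ and $H$\\
Majority rule & $\le 10(N+\log_2H)$ & exponential in $H$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background: Ledger Aggregation and Its Cost Model}\label{sec:model}

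\paragraph{Records and tasks.}
Fix $N\ge1$ worlds and $H\ge2$ initially empty slots. A \emph{record} $a$ has an entry $x_z(a)$ for each world $z\in\{1,\dots,N\}$. An \emph{update} names a slot, withdraws its occupant if there is one, and may then insert a new record there. Records that occupy slots are \emph{live}. After each update, and before seeing the next, a program reports one number per world. In the task \Max{} this is the largest live entry, or $0$ if the ledger is empty. In the task \Sum{} it is a number $\widehat b_z$ satisfying
\begin{equation}\label{eq:accuracy}
|\widehat b_z-b_z|\le\gamma\sum_{a\text{ live}}|x_z(a)|,
\qquad b_z=\sum_{a\text{ live}}x_z(a),
\end{equation}
for a fixed $\gamma\le1/2$. Withdrawn records do not appear on the right, so~\eqref{eq:accuracy} excludes drift.

In SoftREU, an edit, withdrawal or visibility change is one update, and folding a record into the base slot takes two. Its integer zero counts can be maintained exactly with $O(N)$ integer operations, so we treat only the log sums.

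\paragraph{Numbers and gates.}
Numbers are binary floating-point values with precision $p\ge8$, unbounded exponent, and rounding to nearest. Put
\[
u=2^{-p},\qquad \gamma_k=\frac{ku}{1-ku},\qquad q=\lfloor p/2\rfloor,\qquad W=p+q.
\]
A \emph{gate} writes one of the following into a new register:
\begin{itemize}
\item the rounded value of $x\pm y$, or $\max(x,y)$, $\min(x,y)$, $|x|$, or $2^kx$ for an integer $|k|\le4p$;
\item $\trunc(x,g)$, which rounds $x$ toward zero to a multiple of $g$ if $g$ is a power of two, and is $0$ otherwise;
\item $\bin_r(x)$ for $r\in\{0,1\}$, the largest number $2^{(2k+r)W}\le|x|$ with $k\in\mathbb Z$, where $\bin_r(0)=0$.
\end{itemize}
Thus $\trunc$ clears low significand bits and $\bin_r$ rounds the exponent.

\paragraph{Programs and cost.}
Registers hold the constant $0$, the entries supplied so far, and the results of gates. An \emph{operation} is a gate or a three-way comparison of two registers, which may belong to different worlds. A deterministic controller chooses the operations and designates the output registers. It sees the updates without their entries, and it sees the outcomes of comparisons. We call the controller's own computation \emph{bookkeeping} and account for it separately. A program is \emph{oblivious} if its gates, their operands and its output registers do not depend on the entries. The segment tree is oblivious and satisfies~\eqref{eq:accuracy} with $\gamma=\gamma_{\lceil\log_2H\rceil}$.

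\section{Lower Bounds: When the Product Is Necessary}\label{sec:lower}

The lower bounds use a single property of the gates.

\begin{proposition}[Gates preserve scale]\label{prop:scale}
Let $\Gamma=2^{4p}$. Every gate returns either $0$ or a number whose magnitude is within a factor $\Gamma$ of the magnitude of one of its operands.
\end{proposition}

\begin{proof}
A nonzero truncation is within a factor $2$ of $x$, and $\bin_r(x)$ is within a factor $2^{2W}\le\Gamma$ of $|x|$. The only other case needing an argument is $x\pm y$. Suppose $|x|\ge|y|$. The exact result has magnitude at most $2|x|$, and at least $|x|/2$ if $|y|\le|x|/2$. If $|y|>|x|/2$, both operands are multiples of the unit in the last place of $y$, which exceeds $2^{-p-1}|x|$. A nonzero result is at least this unit. All these bounds are representable, so rounding preserves them.
\end{proof}

\begin{theorem}[Additive and multiplicative lower bounds]\label{thm:lower}
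Let $m\ge1$, and suppose a program uses at most $T$ operations on every sequence of $H+m$ updates.
\begin{enumerate}
\item \textbf{General programs:} If it solves \Max{} or \Sum, then $T\ge m\max\{N/2,\log_3H\}$.
\item \textbf{Oblivious programs:} If it is also oblivious, then $T\ge mN\log_2H$.
\item \textbf{Subtraction-free programs:} Suppose instead that it runs in real arithmetic, uses only additions and comparisons, and reports every $b_z$ exactly. Then $T\ge mN\log_2H$, whether or not it is oblivious.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The inputs.} Fill the slots in order. Then overwrite slots $s_1,\dots,s_m$, for an arbitrary sequence $s\in\{1,\dots,H\}^m$. Let $a_t$ be the record withdrawn by the $t$th overwrite, and name the surviving records $a_{m+1},\dots,a_{m+H}$. Fix a power of two $K>3\Gamma^T$ and set
\[
x_z(a_t)=K^{-(tN+z)}.
\]
Let $o_{z,t}$ be the output register of world $z$ just before the $t$th overwrite. At that moment $a_t$ occupies slot $s_t$ and has the largest live entry $x=x_z(a_t)$. The live sum lies in $[x,2x]$, so for either task $o_{z,t}$ holds a value in $[x/2,3x]$.

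At each gate with a nonzero result, mark one operand given by Proposition~\ref{prop:scale}. Following marks backward from a nonzero register leads to an input entry, which we call its \emph{source}. A register and its source have magnitudes within a factor $\Gamma^T$, whereas distinct entries differ by a factor of at least $K$. Hence
\begin{equation}\label{eq:source}
\text{the source of }o_{z,t}\text{ is }x_z(a_t).
\end{equation}

\emph{Part 1.} Write down one of three symbols per operation: the outcome of a comparison, or the mark of a gate (first operand, second operand, or none). Pad this string to length $T$. From the string and $s_1,\dots,s_{t-1}$ we can simulate the controller up to the $t$th overwrite and find the source of $o_{1,t}$. By~\eqref{eq:source} this gives $s_t$. The string therefore determines $s$, and $3^T\ge H^m$.

Next, each of the $N$ entries inserted by an overwrite must be an operand during that update. Otherwise we could change the entry without affecting the controller, and the output of its world would be either the entry itself or independent of it. A tiny value makes the first alternative incorrect, since another positive entry is live. A huge value makes the second incorrect. An operation has at most two operands, so $T\ge mN/2$.

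\emph{Part 2.} Choose $s$ uniformly at random and condition on $s_1,\dots,s_{t-1}$. This fixes the circuit built so far and the register $o_{z,t}$. Let $d_i$ be the least number of gates on a path to $o_{z,t}$ from the world-$z$ entry now in slot $i$. A backward walk from $o_{z,t}$ that takes a uniformly random operand at each gate ends at that entry with probability at least $2^{-d_i}$. Thus $\sum_i2^{-d_i}\le1$, and convexity gives
\[
\mathbb E\,d_{s_t}=\frac1H\sum_{i=1}^Hd_i\ge\log_2H.
\]
By~\eqref{eq:source}, at least $d_{s_t}$ gates have source $x_z(a_t)$. A gate has at most one source, so summing over the $mN$ pairs $(z,t)$ counts no gate twice. The expected number of gates is at least $mN\log_2H$.

\emph{Part 3.} Fix real entries that are linearly independent over $\mathbb Q$, and assign them to the records in order of insertion. With these entries frozen, the circuit built up to any moment depends only on the slots named so far. Each register is a linear form in the entries whose coefficients count paths. By exactness and independence, the entries with a path to an output are precisely the live entries of its world. Replacing every addition by a maximum now gives an oblivious program for \Max{} on positive entries. Part~2 used only positive entries, so it applies.
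\end{proof}

\begin{remark}[What a cheaper program must do]
Letting $m\to\infty$ shows that the SoftREU count is exactly optimal in both restricted classes when $H$ is a power of two. Part~2 covers compensated summation with a fixed schedule. Its proof also allows conditional moves with arbitrary predicates, since these return one of two operands. By Part~1, $N$ independent copies of a one-world program cost at least $mN\log_3H$ when all receive the same hard input. A cheaper program must therefore choose its operands adaptively and pass information between worlds.
\end{remark}

\section{Shared-Tournament Heaps: Additive Cost for Maxima}\label{sec:heaps}

This section uses only comparisons within a world, so entries may come from any totally ordered set.

Suppose we learn that $x_z(a)\le x_z(c)$. World $z$ can then ignore $a$ until $c$ is withdrawn. If $a$ is withdrawn first, world $z$ never has to examine it again. We do not know which of the two will leave first, but the answer is the same in every world. So if $a$ is placed below $c$ in about as many worlds as $c$ is placed below $a$, then about half of these placements are permanent. The algorithm makes a placement only when a shared rule permits it. When the comparisons do not support a permitted placement, they locate the record in a sorted list instead.

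\subsection{Linking Under a Shared Tournament}

\begin{definition}[Orientation rule]
An \emph{orientation rule} maintains a tournament on the live records: for each pair, exactly one of $a\to c$ and $c\to a$ holds. All worlds use the same tournament. The arc $a\to c$ permits a \emph{link} with child $a$ and parent $c$. The rule may change the tournament after any link, insertion or withdrawal.
\end{definition}

\begin{algorithm}[Shared-Tournament Heaps]\label{alg:heaps}
Each world $z$ keeps a rooted forest on the live records in which no child has a larger entry than its parent. Every root is either \emph{pending} or belongs to the world's \emph{chain} $c_1,\dots,c_k$, which satisfies $x_z(c_1)>\dots>x_z(c_k)$.
\begin{enumerate}
\item \textbf{Update.} Remove the withdrawn record from every forest and chain, and make its children pending roots. Add the inserted record to every world as a pending root.
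\item \textbf{Repair.} While some world $z$ has a pending root $a$, perform the following \emph{step}. Use the tournament alone to find $j\in\{0,\dots,k\}$ with
\begin{equation}\label{eq:bracket}
(j=0\text{ or }c_j\to a)\qquad\text{and}\qquad(j=k\text{ or }a\to c_{j+1}).
\end{equation}
\begin{enumerate}
\item If $j\ge1$ and $x_z(c_j)\le x_z(a)$, remove $c_j$ from the chain and link it below $a$. The root $a$ stays pending.
\item Otherwise, if $j<k$ and $x_z(a)\le x_z(c_{j+1})$, link $a$ below $c_{j+1}$.
\item Otherwise, insert $a$ into the chain at position $j+1$.
\end{enumerate}
\item \textbf{Read.} Report $x_z(c_1)$ in each world.
\end{enumerate}
\end{algorithm}

An index satisfying~\eqref{eq:bracket} exists even if the tournament has cycles. Add sentinels with $c_0\to a\to c_{k+1}$ and bisect, always keeping endpoints $i<i'$ with $c_i\to a\to c_{i'}$.

For the analysis, consider a run with $m$ insertions. Its \emph{withdrawal order} lists the records in the order in which they leave, followed by the survivors in any fixed order. A link is \emph{lasting} if its child precedes its parent in this order. Let $L$ be the number of links made in all worlds together, and let $F$ be the number of lasting links.

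\begin{proposition}[Correctness and step count]\label{prop:steps}
Under any orientation rule, Algorithm~\ref{alg:heaps} solves \Max. Each step uses at most two comparisons, and
\begin{equation}\label{eq:steps}
F\le mN,\qquad \#\{\text{steps}\}\le mN+2L-F.
\end{equation}
\end{proposition}

\begin{proof}
A link joins two distinct roots in the correct order. In case~(c), the failed tests show that the chain remains strictly decreasing. Each step lowers twice the number of pending roots plus the total length of the chains, so repair terminates. Every root is then in its chain, and $c_1$ is a maximum.

The child of a lasting link remains a child in that world for the rest of its life. Hence each record is the child of at most one lasting link per world, which gives $F\le mN$. Cases~(a) and~(b) account for $L$ steps. Case~(c) uses up a pending root. Insertions create $mN$ pending roots. Withdrawals of parents create at most $L-F$ more, because each comes from a different link that is not lasting.
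\end{proof}

It remains to make a constant fraction of the links last, whatever the withdrawal order turns out to be. The simplest way is the \emph{alternating rule}: orient each new pair arbitrarily, and reverse its arc whenever that pair is linked in any world.

\begin{proposition}[Alternating rule]\label{prop:alt}
The alternating rule gives $L\le2F+mH$. Algorithm~\ref{alg:heaps} then takes at most $m(4N+2H)$ steps.
\end{proposition}

\begin{proof}
The links on a given pair alternate in direction, and all links in one of the two directions are lasting. Their number is thus at most twice the number of lasting ones, plus one. At most $mH$ pairs are ever live together. Sum over these pairs and apply~\eqref{eq:steps}.
\end{proof}

For $N\ge H$ this is already a constant number of comparisons per world.

\subsection{The Majority Rule and the Optimal Bound}

The alternating rule ignores the transitivity of the withdrawal order. To use it, we apply weighted majority~\cite{LW} to all possible orders. For a linear order $\pi$ of the live records, let $f(\pi)$ count the edges of the $N$ current forests whose child precedes its parent in $\pi$. Give $\pi$ the weight $2^{-f(\pi)}$, so that the heavy orders are those under which few links would last. The \emph{majority rule} sets $a\to c$ when the orders placing $a$ before $c$ carry more than half of the total weight, and breaks ties arbitrarily.

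\begin{theorem}[Additive comparison bound]\label{thm:main}
Under the majority rule, Algorithm~\ref{alg:heaps} uses at most $10\,m\,(N+\log_2H)$ comparisons on any run with $m$ insertions. The amortized complexity of \Max{} is therefore $\Theta(N+\log H)$.
\end{theorem}

\begin{proof}
Let $\Phi$ be the average of $2^{-f(\pi)}$ over all orders of the live records, with $\Phi=1$ for the empty ledger. Three events affect the forests.

A link follows an arc $a\to c$. It halves the weight of each order that places $a$ before $c$, and these orders carry at least half of the weight. So $\Phi$ is multiplied by at most $3/4$.

An insertion adds an isolated vertex to each forest. A uniform order restricts to a uniform order on the old records, so $\Phi$ is unchanged.

Suppose $a$ is withdrawn while $k\le H$ records are live. Let $f_a$ count the edges with child $a$, and use primes for the state just after its removal. If $\pi$ consists of $a$ followed by $\pi'$, then $f(\pi)=f_a+f'(\pi')$. Such orders form a fraction $1/k$ of all orders, so $\Phi\ge2^{-f_a}\Phi'/k$. Hence $\Phi'\le H2^{f_a}\Phi$.

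At the end of the run, remove the survivors in withdrawal order without repair. This returns $\Phi$ to $1$. A link is counted in some $f_a$ exactly when it is lasting, so $\sum_af_a=F$. Multiplying the three kinds of change gives
\[
1\le(3/4)^L\,2^F H^m.
\]
Since $\log_2(4/3)>2/5$, we obtain $L\le\frac52(F+m\log_2H)$. By~\eqref{eq:steps}, the number of steps is at most
\[
mN+4F+5m\log_2H\le5m(N+\log_2H).
\]
The matching lower bound is Theorem~\ref{thm:lower}(1).
\end{proof}

The algorithm is deterministic, so the bound also holds when updates depend on earlier outputs. In particular, it covers repeatedly deleting the record that is largest in a world of the user's choice.

\subsection{Polynomial Bookkeeping by a Determinant Potential}

The majority rule sums over exponentially many orders. We replace the sum by a determinant, drawing on log-determinant regularization~\cite{Christiano} and the dyadic decomposition of a ranking~\cite{HKS}. Put
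\[
\ell=\lceil\log_2(2H)\rceil,\qquad\lambda=5\ell,\qquad
E_{ac}=\ii\,(e_ae_c^{\mathsf T}-e_ce_a^{\mathsf T}),
\]
where $\ii^2=-1$ and the $e_a$ are coordinate vectors. The matrix $E_{ac}$ is Hermitian, and $E_{ca}=-E_{ac}$.

\begin{algorithm}[Determinant rule]
Begin a new \emph{epoch} just before insertions $1,H+1,2H+1,\dots$. Maintain a Hermitian matrix $A$ indexed by the records that have been live during the epoch.
\begin{enumerate}
\item \textbf{Initialize.} Start the epoch with $A=\lambda I$. For each insertion, append a row and column that are zero except for the diagonal entry $\lambda$.
\item \textbf{Orient.} Direct each live pair $a\to c$ so that $\tr(A^{-1}E_{ac})\ge0$.
\item \textbf{Record a link.} After $a$ is linked below $c$, add $E_{ac}$ to $A$. Then visit each index $v$ once. If $(A^{-1})_{vv}>1/\lambda$, add $\lambda$ to $A_{vv}$; call this a \emph{raise}.
\end{enumerate}
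\end{algorithm}

\begin{proposition}[Determinant rule]\label{prop:det}
The determinant rule gives $L\le4F+30\ell^2m$. Algorithm~\ref{alg:heaps} then uses at most $m(16N+120\ell^2)$ comparisons, and its bookkeeping per update takes time polynomial in $N$ and $H$.
\end{proposition}

\begin{proof}
\emph{Invariant.} We claim that before each link, $A$ is positive definite and every diagonal entry of $A^{-1}$ is at most $1/\lambda$. Initialization and insertion respect this. For a link along $a\to c$, let $G$ be the principal $2\times2$ block of $A^{-1}$ on $\{a,c\}$. Then $0<\det G\le\lambda^{-2}$, and for $0\le t\le1$,
\[
\frac{\det(A+tE_{ac})}{\det A}=1+t\tr(A^{-1}E_{ac})-t^2\det G\ge1-\lambda^{-2}>0.
\]
No eigenvalue crosses zero, so $A+E_{ac}$ is positive definite. A raise at $v$, with $g=(A^{-1})_{vv}$, multiplies the determinant by $1+\lambda g>2$. By the rank-one inverse formula, it replaces $g$ by $g/(1+\lambda g)<1/\lambda$ and increases no diagonal entry of the inverse. One pass therefore restores the invariant.

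\emph{Trace.} Consider an epoch with $r\le2H$ indices, $k$ raises and $L_0$ links, of which $F_0$ are lasting. At its end, $\tr(A/\lambda)=r+k$. Using $\ln(1-\lambda^{-2})\ge-\frac43\lambda^{-2}$, and $\ln x\le x/e$ for each eigenvalue,
\[
k\ln2-\frac{4L_0}{3\lambda^2}\le\ln\det(A/\lambda)\le\frac{r+k}{e}.
\]
Because $\ln2-1/e>0.32$, this yields $r+k\le3r+5L_0/\lambda^2$. Equivalently,
\begin{equation}\label{eq:trace}
\tr A\le15\ell r+L_0/\ell.
\end{equation}

\emph{Lasting links.} Place the $r$ records in withdrawal order at the leaves of a binary tree of depth at most $\ell$. For each internal node, let $y$ be the vector equal to $1$ on its earlier subtree, $-\ii$ on its later subtree, and $0$ elsewhere. We have $y^*E_{ac}y=-2\operatorname{Im}(\overline{y_a}y_c)$. This vanishes except at the lowest common ancestor of $a$ and $c$. There it equals $2$ if $a$ precedes $c$, and $-2$ otherwise. The off-diagonal part of $A$ is the sum of $E_{ac}$ over the epoch's links, and each index lies in the support of at most $\ell$ vectors. By~\eqref{eq:trace},
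\[
0\le\sum_yy^*Ay\le\ell\tr A+2F_0-2(L_0-F_0)\le15\ell^2r+4F_0-L_0.
\]
The first epoch starts empty. Each later epoch inherits at most $H$ records and follows an epoch with $H$ insertions, so the values of $r$ sum to at most $2m$. This proves the bound on $L$, and~\eqref{eq:steps} gives at most $m(8N+60\ell^2)$ steps.

\emph{Time.} In each epoch $F_0\le2HN$, so $L_0$ and $\tr A$ are polynomially bounded. Thus $A$ has order at most $2H$ and Gaussian integer entries of polynomial magnitude, and it can be inverted exactly in polynomial time. The termination argument of Proposition~\ref{prop:steps} bounds the number of steps in one update by $2NH$.
\end{proof}

\subsection{Wide Trees and Total Running Time}

The structure can also serve as a node of a segment tree with large fan-out.

\begin{proposition}[Wide segment trees]\label{prop:fanout}
\Max{} has deterministic solutions with each of the following amortized bounds per update.
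\begin{enumerate}
\item \textbf{Polynomial bookkeeping:} $O(N+\sqrt N\log H)$ comparisons, for all $N$ and $H$.
\item \textbf{Total time:} $O\bigl(N\log H/\log\min\{N,\log_2H\}\bigr)$ time, for $N\ge2$ and $H\ge4$. This holds on a RAM with $\Omega(\log(NH))$-bit words that compares or copies an entry in unit time. Space and initialization time are $O(NH)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put the slots at the leaves of a tree with fan-out $h\le H$ and depth $\lceil\log_hH\rceil$. Each internal node runs Algorithm~\ref{alg:heaps} on $h$ slots, which hold the output vectors of its nonempty children. An update causes one update at each level.

For Part~1, use the determinant rule with $h=\min\{H,2^{\lceil\sqrt N\rceil}\}$. Each level costs $O(N)$ amortized comparisons, and there are $O(1+\log H/\sqrt N)$ levels.

For Part~2, use the alternating rule with $h=\max\{2,\min\{N,\lfloor\sqrt{\log_2H}\rfloor\}\}$. Each level takes $O(N+h)=O(N)$ amortized steps. A chain is a string of $O(h\log h)$ bits, and a row of the tournament has $h$ bits. Lookup tables indexed by these strings find $j$, $c_j$ and $c_{j+1}$ and edit a chain in constant time. Building the tables takes $2^{O(h\log h)}=O(H)$ time and space. With children kept in doubly linked lists, creating or removing an edge takes constant time. Resetting the arcs of a slot takes $O(h)$ time. There are $O(H/h)$ internal nodes, each using $O(Nh)$ space.
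\end{proof}

\section{Drift-Free Sums at Additive Cost}\label{sec:sums}

An accurate sum needs only the entries whose magnitudes are near the maximum. We run Algorithm~\ref{alg:heaps} on rounded exponents and merge exact accumulators whenever it finds a tie. The accumulators use exponent-aligned digits, as in reproducible summation~\cite{DN}.

\begin{theorem}[Optimal drift-free aggregation]\label{thm:sum}
Let $H\le2^q$. There is a program for \Sum{} with the following properties.
\begin{enumerate}
\item \textbf{Accuracy:} It satisfies~\eqref{eq:accuracy} with $\gamma=\gamma_8$.
\item \textbf{History independence:} The output $\widehat b_z$ is determined, bit for bit, by the multiset of live entries in world $z$.
\item \textbf{Cost:} It uses $O(N+\log H)$ amortized operations per update, which is optimal. A version with polynomial bookkeeping uses $O(N+\log^2H)$.
\end{enumerate}
\end{theorem}

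\begin{proof}
For each $r\in\{0,1\}$, run a copy of Algorithm~\ref{alg:heaps} on the \emph{keys} $\bin_r(x_z(a))$. We first describe one world in one copy.

\emph{Digits.} Let $d=p-q$. For a nonzero entry $x$ with key $g$, define
\[
g_j=2^{1-p+jd}g\quad(0\le j\le8),\qquad
\delta_j(x)=\trunc(x,g_j)-\trunc(x,g_{j+1})\quad(0\le j\le7).
\]
Set $\delta_j(0)=0$. Since $|x|\ge g$, the entry $x$ is a multiple of $g_0$. Since $8d\ge4p$ and $2W\le3p$, we have $|x|<2^{2W}g\le g_8$. Hence the digits sum to $x$. The nonzero digits have the sign of $x$, so $\sum_j|\delta_j(x)|=|x|$. Digit $j$ is a multiple of $g_j$ of magnitude less than $2^dg_j$. For any set of at most $H$ entries with key $g$, the sum of their $j$th digits is therefore a multiple of $g_j$ of magnitude less than $2^pg_j$. It is exactly representable.

\emph{Classes.} Partition the live records into classes, with all records in a class having the same key. Each class stores its eight digit sums $S_0,\dots,S_7$. An inserted record forms a new class. A withdrawn record leaves its class, and its digits are subtracted. When a link joins records with equal keys in different classes, merge the classes and add their digit sums. Every result is a digit sum of at most $H$ entries with a common key, so all this arithmetic is exact.

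After repair, the class of $c_1$ consists of all live records with the largest key. Indeed, the root above such a record also has the largest key. That root is $c_1$, because the chain is strictly decreasing. Every edge on the path to $c_1$ joins equal keys, so its endpoints have shared a class since it was created.

\emph{Output.} If the ledger is empty or the largest key is $0$, report $0$. Otherwise let $\mu$ be the largest live magnitude, and define the integer $k$ by $2^{kW}\le\mu<2^{(k+1)W}$. The largest keys of the two copies are $2^{kW}$ and $g=2^{(k-1)W}$. One comparison selects the copy whose largest key is $g$. Since $\mu<2^{2W}g$, the class of $c_1$ in that copy contains exactly the live entries of magnitude at least $g$. Report the floating-point sum of its $S_0,\dots,S_7$, taken in this order.

The omitted entries have total magnitude at most $Hg\le2^{q-W}\mu=u\mu$. The seven final additions contribute an error of at most $\gamma_7\sum_j|S_j|$, by the standard bound for recursive summation~\cite[Section~4.2]{Higham}. Both $\mu$ and $\sum_j|S_j|$ are at most $\sum_a|x_z(a)|$, and $u+\gamma_7\le\gamma_8$. This proves Part~1. The number $g$ and the exact sums $S_j$ depend only on the live multiset, which proves Part~2.

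Each step of Algorithm~\ref{alg:heaps} now costs $O(1)$ operations. Keys, digits, withdrawals and outputs cost a further $O(N)$ per update. Part~3 follows from the step counts proved for Theorem~\ref{thm:main} and Proposition~\ref{prop:det}, together with Theorem~\ref{thm:lower}(1).
\end{proof}

\paragraph{Effect on the posterior.}
Zou and Donz show that changing every $b_z$ by at most $\epsilon$, with the zero counts fixed, moves the SoftREU posterior by at most $\tanh(\epsilon/2)$ in total variation at every temperature~\cite[Proposition~3.5]{softreu}. Theorem~\ref{thm:sum} thus gives the bound $\tanh\bigl(\frac12\gamma_8\max_z\sum_a|x_z(a)|\bigr)$ relative to the current slot contents. Their bound has the depth of the tree in place of $8$.

\section{Verification on Small Ledgers}\label{sec:examples}

Both examples are hand calculations; no experiments are reported.

\paragraph{Passing information between worlds.}
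Let records $a,b,c$ have entries $3,2,1$ in each of $N\ge3$ worlds. Use the alternating rule, point new arcs from the newer record to the older, and repair the worlds in order. The chains evolve as follows, with children in brackets.
\begin{center}\small
\begin{tabular}{@{}llllr@{}}
\toprule
Update & World 1 & World 2 & Worlds $3,\dots,N$ & Comparisons\\
\midrule
Insert $a$ & $a$ & $a$ & $a$ & $0$\\
Insert $b$ & $a[b]$ & $a,b$ & $a,b$ & $N$\\
Insert $c$ & $a[b,c]$ & $a,b[c]$ & $a,b,c$ & $N+1$\\
Withdraw $a$ & $b,c$ & $b[c]$ & $b,c$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Three links turn the tournament into the sorted order. The remaining worlds only verify that order.

\paragraph{Cancellation.}
The example in~\cite{softreu} inserts $-2^{53}$ and $-1$ with $p=53$, and then withdraws the former. Here $W=79$ and $d=27$, and the selected key is $g=2^{-79}$ both before and after the withdrawal. The two entries lie in $S_6$ and $S_4$, respectively. The withdrawal clears $S_6$, and the output is exactly $-1$.

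\section{Related Work, Scope, and Conclusion}\label{sec:discussion}

\paragraph{Multidimensional heaps and predictions.}
Priority queues with several keys per item were studied by Ding and Weiss~\cite{DW} and by Brass~\cite{Brass}, who obtain logarithmic updates in fixed dimension. We know of no earlier comparison bound that improves asymptotically on one heap per coordinate. The closest additive bound is static: Gao et al.~\cite{Gao} find the maximum of $n$ elements of a finite universe $U$ with $\Theta(n+\log|U|)$ unary predicates. When deletion times are known, it is standard to discard a key that is outlived by a larger one; our lasting links imitate this without that knowledge. Bai and Coester~\cite{BaiC} and Benomar and Coester~\cite{BenC} search with predicted comparisons and then check with true ones. Their savings depend on the quality of a supplied predictor, whereas Theorem~\ref{thm:main} holds on every input and uses no advice. Condition~\eqref{eq:bracket} is the insertion step in the usual proof of R\'edei's theorem that tournaments have Hamiltonian paths.

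\paragraph{Online learning and oblivious lower bounds.}
Orientation rules are closely related to online prediction of rankings. The potential in Theorem~\ref{thm:main} adapts that of Littlestone and Warmuth~\cite{LW}. Proposition~\ref{prop:det} adapts ideas of Hazan, Kale and Shalev-Shwartz~\cite{HKS} and of Christiano~\cite{Christiano}. The new step is the reduction in Algorithm~\ref{alg:heaps}, which lets all $N$ queues pay for a single learning problem. The $\log H$ bound in Theorem~\ref{thm:lower}(1) is a form of the sorting lower bound. The disjoint-path count in Part~2 follows the method of Pippenger and Valiant for shifting networks~\cite{PV}. Jacob, Larsen and Nielsen~\cite{JLN} prove logarithmic cell-probe bounds for oblivious priority queues in a different sense, where the operation sequence itself must be hidden.

\paragraph{Scope and conclusion.}
The results on sums concern operation counts that hold for every exponent range, as the segment tree's count does. In a fixed format such as binary64, a long accumulator~\cite{Kulisch} already gives $O(N)$ updates, with storage per world proportional to the exponent range. The lower bounds do not cover general products and quotients, or addressing memory by the bits of a number. The upper bounds are amortized, and only the outputs are history independent.

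Within this model, the SoftREU tree is optimal among oblivious programs and among subtraction-free programs, while the unrestricted cost is $\Theta(N+\log H)$. Whether that cost can be attained as a worst-case bound on each update, or as a bound on total running time, remains open.

\begin{thebibliography}{99}\small
\bibitem{softreu} J.~Zou and A.~Donz. SoftREU: Differentiable and numerically stable revisable evidence updates. arXiv:2611.39814, 2026.
\bibitem{BaiC} X.~Bai and C.~Coester. Sorting with predictions. In \emph{NeurIPS}, 2023.
\bibitem{BenC} Z.~Benomar and C.~Coester. Learning-augmented priority queues. arXiv:2406.04793, 2024.
\bibitem{Brass} P.~Brass. Multidimensional heaps and complementary range searching. \emph{Information Processing Letters}, 102, 2007.
\bibitem{Christiano} P.~Christiano. Online local learning via semidefinite programming. In \emph{STOC}, 2014. arXiv:1403.5287.
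\bibitem{DN} J.~Demmel and H.~D. Nguyen. Parallel reproducible summation. \emph{IEEE Transactions on Computers}, 64, 2015.
\bibitem{DW} Y.~Ding and M.~A. Weiss. The K-D heap: An efficient multi-dimensional priority queue. In \emph{WADS}, 1993.
\bibitem{Gao} F.~Gao, L.~J. Guibas, D.~G. Kirkpatrick, W.~T. Laaser, and J.~Saxe. Finding extrema with unary predicates. \emph{Algorithmica}, 9:591--600, 1993.
\bibitem{HKS} E.~Hazan, S.~Kale, and S.~Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In \emph{COLT}, 2012.
\bibitem{Higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.
\bibitem{JLN} R.~Jacob, K.~G. Larsen, and J.~B. Nielsen. Lower bounds for oblivious data structures. In \emph{SODA}, 2019.
\bibitem{Kulisch} U.~Kulisch. \emph{Computer Arithmetic and Validity}. De Gruyter, 2008.
\bibitem{LW} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108:212--261, 1994.
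\bibitem{PV} N.~Pippenger and L.~G. Valiant. Shifting graphs and their applications. \emph{Journal of the ACM}, 23:423--432, 1976.
\end{thebibliography}

\end{document}
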